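\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
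\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{On the Compressibility of Multilabel Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many training examples are needed to describe a ranker over $K$ labels?
We show that, once an additive slack $\eps$ is allowed, the answer depends
neither on $K$ nor on the sample size. Suppose the binary threshold classes of
a ranking class have VC dimension at most $d$. Then every sample contains
$\tilde O(d^2/\eps+d/\eps^2)$ examples from which, with as many bits, one can
match the normalized loss of any given ranker in the class up to $\eps$ on
\emph{every} example. We also prove an $\Omega(d/\eps^2)$ lower bound. Hence
the optimal size is $\tilde\Theta(d/\eps^2)$, linear in the VC dimension,
whenever $\eps\le 1/d$. The main step is a simultaneous compression theorem:
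one set of $\tilde O(d^2/\eps)$ points serves arbitrarily many VC classes at
once. Its one-class case recovers the best known bound for the sample
compression conjecture.
\end{abstract}

\section{Introduction}

In \textit{multilabel ranking}, a predictor sorts $K$ labels according to their
relevance to an instance, and is scored against a vector of relevance scores.
Raman, Subedi and Tewari \cite{RST} determined when a class $\Hcal$ of rankers
is PAC learnable. For the losses they consider, this happens exactly when the
appropriate binary classes $\Hcal_i^j$, which record whether label $i$ is placed
in the top $j$, have finite VC dimension. Their characterization treats $K$ as a
constant. In applications $K$ is often enormous, and it is natural to ask which
consequences of finite VC dimension survive as $K$ grows.

One of the strongest such consequences is \textit{sample compression}
\cite{LW}: the labels of an arbitrarily large sample can be recovered from a few
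of its examples. The sample compression conjecture \cite{FW} asserts that $O(d)$
examples suffice for a binary class of VC dimension $d$. Moran and Yehudayoff
\cite{MY} proved the bound $2^{O(d)}$, and Cai et al.\ \cite{Cai} recently
reduced it to $O(d^2\log^2 d)$. Attias, Hanneke and Ramaswami \cite{AHR} transfer
binary bounds to multiclass and real-valued classes. For rankings, these results
must be applied either to each class $\Hcal_i^j$ separately or to one class whose
dimension grows with $K$. In both cases the size is at least linear in $K$. The
pointwise approximate schemes of Hanneke, Kontorovich and Sadigurschi \cite{HKS}
depend on a dual dimension, which can be exponentially large. Other approximate
schemes \cite{DMY,ZYW} avoid the dual dimension, but control only the
\emph{average} loss on the sample and may fail completely on some examples. We
know of no earlier pointwise bound that is both polynomial in $d$ and independent
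of $K$.

We prove such a bound, and show that it is optimal at high accuracy. Our
contributions are as follows.

\begin{itemize}
\itemsep0em
\item We prove a \emph{simultaneous} compression theorem. Take any number of
binary classes of VC dimension at most $d$, and a target in each. Then one set of
$\tilde O(d^2/\eps)$ points supports predictors for all the classes, such that at
every point of the sample at most an $\eps$ fraction of them err in expectation
(Theorem \ref{thm:sim}).

\item We deduce pointwise agnostic compression schemes of total size
$\tilde O(d^2/\eps+d/\eps^2)$ for convex Lipschitz multioutput losses (Theorem
\ref{thm:product}) and for the normalized sum, precision, discounted cumulative
and pairwise ranking losses (Theorem \ref{thm:rank}). The side information is
also independent of $K$.

\item We prove that size $\Omega(d/\eps^2)$ is necessary (Theorem
\ref{thm:lower}), which settles the problem up to logarithms when
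$\eps\le 1/d$. Some slack is unavoidable, since exact compression requires size
$\Omega(Kd)$ (Theorem \ref{thm:exact}).
\end{itemize}

For $K=2$ and constant $\eps$, our bound equals that of \cite{Cai}. We do not
improve it there, and the linear conjecture for binary classes remains open. Our
proof does not rely on \cite{Cai}, but we claim no novelty for this special case.

The difficulty is that the retained points cannot be tailored to any one class.
We grow a common set using an entropy potential, sampling new points from a
fixed point that anticipates how the hardest distribution reacts to them. Several
ingredients have precedents. The use of minimax duality follows \cite{MY}, and
reconstruction by the first consistent hypothesis comes from order compression
\cite{DKSZ}. Random thresholds are a standard tool in replicable learning
\cite{ILPS}. Serving a constant fraction of the classes and recursing on the rest
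parallels the treatment of voters in committee selection \cite{JMW}. Our last
step is a form of totally corrective boosting \cite{WLR}.

\section{Preliminaries and Notation}

Let $\Xcal$ be an instance space, $\Scal_K$ the permutations of $[K]$, and
$\Ycal=\{0,\dots,B\}^K$ the relevance-score vectors. We write $\pi_i$ for the rank
of label $i$ and $y^i$ for its relevance. For $\Hcal\subset\Scal_K^{\Xcal}$, put
$\Hcal_i^j=\{x\mapsto\ind\{h_i(x)\le j\}:h\in\Hcal\}$. A \emph{randomized ranker}
maps instances to distributions on $\Scal_K$, and its loss is the expected loss.
The distributions on a finite set $Z$ are denoted by $\Delta(Z)$, and Shannon
entropy $H$ is measured in nats. Throughout, classes are nonempty, $d\ge1$ is an
integer, and $\eps\in(0,1]$. \\

\noindent\textbf{Pointwise Compression.} We ask the reconstruction to compete
with the comparator on each example separately.

\begin{definition}[$\eps$-Compression]
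A class $\Hcal$ has an $\eps$-compression scheme of size $k$ w.r.t.\ a loss
$\ell$ if there is a map $\rho$, sending a finite set of examples and a bit
string to a predictor, with the following property. For every finite set $S$ of
examples and every $h\in\Hcal$, there are $S'\subset S$ and a bit string $\sigma$
with $|S'|+|\sigma|\le k$ such that
\[
\ell\big(\rho(S',\sigma)(x),y\big)\le \ell(h(x),y)+\eps
\qquad\text{for all }(x,y)\in S.
\]
\end{definition}

\noindent The sample need not be realizable, $S'$ is unordered, and the predictor
may lie outside $\Hcal$. For ranking losses, it is a randomized ranker. \\

\noindent\textbf{Cells and Representatives.} Let
$\Fcal_1,\dots,\Fcal_N\subset\{0,1\}^{\Xcal}$ have VC dimension at most $d$, and
fix a well-order on each. For a finite $T\subset\Xcal$, the \emph{$T$-cell} of
$f\in\Fcal_a$ consists of the members of $\Fcal_a$ that agree with $f$ on $T$.
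Its first element is the \emph{representative} $f^T$, and
$R_a(T)=\{f^T:f\in\Fcal_a\}$. We have
\begin{equation}\label{eq:reps}
T\subset T'\ \Longrightarrow\ R_a(T)\subset R_a(T'),
\qquad\text{and}\qquad |R_a(T)|\le(|T|+1)^d ,
\end{equation}
where the second statement is Sauer's lemma \cite{Sauer}. For a probability
vector $w$ on $[N]$ with positive entries, let $\|v\|_w=\sum_a w_a|v_a|$.

\section{Ranking Loss Families}

The usual ranking losses are averages of contributions from simple binary
features of the ranking. Given an \emph{encoding} $e:\Scal_K\to\{0,1\}^N$ and a
positive probability vector $w$, define
\[
\Lcal(e,w)=\Big\{\ell:\ \ell(\pi,y)=c(y)+\sum_{a=1}^N w_a\lambda_a(y)e_a(\pi)
\text{ for some } c:\Ycal\to\mathbb R,\ \lambda_a:\Ycal\to[-1,1]\Big\}.
\]
The binary classes attached to $e$ are $e_a\circ\Hcal=\{e_a\circ h:h\in\Hcal\}$.
For the \emph{threshold encoding}, whose features are $\ind\{\pi_i\le j\}$, they
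are the classes $\Hcal_i^j$. The \emph{comparison encoding} has the features
$\ind\{\pi_i<\pi_j\}$. Appendix \ref{app:losses} places the normalized sum,
precision, discounted cumulative and pairwise losses in these families.

\section{Compression for Multilabel Ranking}

Our upper bounds are the three theorems below. All implied constants are
absolute. Write
\[
k(d,\eps)=\Big(\frac{d^2}{\eps}+\frac{d}{\eps^2}\Big)\ln^2\frac{2d}{\eps}.
\]

\begin{theorem}\label{thm:rank}
Let $\Hcal\subset\Scal_K^{\Xcal}$ and $\ell\in\Lcal(e,w)$. If
$\VC(e_a\circ\Hcal)\le d$ for all $a$, then $\Hcal$ has an $\eps$-compression
scheme of size $O(k(d,\eps))$ w.r.t.\ $\ell$.
\end{theorem}

\begin{theorem}\label{thm:product}
Let $\Fcal_1,\dots,\Fcal_N\subset\{0,1\}^{\Xcal}$ have VC dimension at most $d$,
and let $\Ycal$ be any set. Let $\varphi:[0,1]^N\times\Ycal\to[0,1]$ be convex
and $1$-Lipschitz w.r.t.\ $\|\cdot\|_w$ in its first argument. Then
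$\Fcal_1\times\dots\times\Fcal_N$ has an $\eps$-compression scheme of size
$O(k(d,\eps))$ w.r.t.\ $\varphi$, with $[0,1]^N$-valued predictors.
\end{theorem}

\begin{theorem}[Simultaneous Compression]\label{thm:sim}
Let $\Fcal_1,\dots,\Fcal_N\subset\{0,1\}^{\Xcal}$ be well-ordered classes of VC
dimension at most $d$. For every finite $Z\subset\Xcal$, targets
$f_a^\star\in\Fcal_a$ and positive probability vector $w$, there are $T\subset Z$
with $|T|=O\big(\frac{d^2}{\eps}\ln^2\frac{2d}{\eps}\big)$ and distributions
$q_a\in\Delta(R_a(T))$ such that
\[
\sum_{a=1}^N w_a\Pr_{g\sim q_a}\big[g(x)\ne f_a^\star(x)\big]\le\eps
\qquad\text{for every }x\in Z.
\]
\end{theorem}

In Theorem \ref{thm:product}, take $N=1$, $\varphi(v,y)=|v-y|$ and $\eps=1/3$,
and round the predictions. This gives an exact scheme of size $O(d^2\log^2(2d))$
for the realizable samples of any binary class.

The proofs have three steps. First, we find a small set that serves a quarter of
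the classes to accuracy $\eps$. Second, we iterate to obtain Theorem
\ref{thm:sim}. Third, we describe the $N$ distributions $q_a$ with a number of
examples and bits that does not depend on $N$.

For the first two steps, fix a nonempty $Z$ and the targets. We may replace
$\Fcal_a$ by the finite class $R_a(Z)$, and $f_a^\star$ by $(f_a^\star)^Z$. By
\eqref{eq:reps}, this leaves $R_a(T)$ unchanged for all $T\subset Z$. Let $\Fcal$
be the disjoint union of the $\Fcal_a$, so that each $f\in\Fcal$ has an index
$a(f)$, and let $R(T)\subset\Fcal$ be the union of the $R_a(T)$. The
\emph{marginal} of a measure $P$ on $\Fcal$ is $(P(\Fcal_a))_{a\in[N]}$. For
$\mu\in\Delta(Z)$, put $\dist_\mu(f,g)=\mu\{x:f(x)\ne g(x)\}$ and
\[
\err_\mu(P)=\sum_{f}P(f)\dist_\mu\big(f,f^\star_{a(f)}\big),\qquad
\load(P)=\max_{\mu\in\Delta(Z)}\err_\mu(P)
=\max_{x\in Z}P\big\{f:f(x)\ne f^\star_{a(f)}(x)\big\}.
\]
Theorem \ref{thm:sim} asks for a measure on $R(T)$ with marginal $w$ and load at
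most $\eps$.

\begin{lemma}\label{lem:quarter}
There is an absolute constant $C$ such that the following holds for every
$w\in\Delta([N])$ and $\eps\in(0,1]$. There are $T\subset Z$ with
$|T|\le k:=C\frac{d^2}{\eps}\ln^2\frac{2d}{\eps}$ and a measure $Q$ on $R(T)$
whose marginal is coordinatewise at most $w$, whose total mass is at least $1/4$,
and whose load is at most $\eps$.
\end{lemma}

\begin{proof}
With $C_0$ the constant of Proposition \ref{prop:net}, set
\[
D=d\ln(k+1),\qquad \beta=\frac{2D}{\eps},\qquad r=\frac1{4\beta},\qquad
n=\Big\lceil\frac1r\Big\rceil,\qquad
b=\Big\lceil C_0\,\frac dr\ln\frac1r\Big\rceil .
\]
For $C\ge5$ we have $D\ge1$, $r\le\eps/8$ and $k\ge d/\eps$. Hence
$n=O(D/\eps)$ and $b=O(D^2/\eps)$, with constants independent of $C$. Since
$\ln(k+1)=O(\ln C\cdot\ln\frac{2d}{\eps})$, we can fix $C$ so that
\begin{equation}\label{eq:budget}
(24D+1)\cdot 2n+b\le k .
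\end{equation}

\textbf{The Potential.} Let $\mathcal P$ be the set of distributions on $\Fcal$
with marginal $w$. For $P\in\mathcal P$ and $f\sim P$, let
$H_T(P)=H\big(f|_T\mid a(f)\big)$. Define
\[
\Phi(T)=\max_{P\in\mathcal P}\big[H_T(P)-\beta\load(P)\big].
\]
The distribution supported on the targets shows that $\Phi(T)\ge0$. If
$|T|\le k$, then $H_T(P)\le D$ by \eqref{eq:reps}, and so $\Phi(T)\le D$. We will
show that for every $T\subset Z$ with $|T|\le k-b$, one of the following holds:
\begin{enumerate}
\itemsep0em
\item[(I)] $\Phi(T\cup W)\ge\Phi(T)+1/24$ for some $W\subset Z$ with $|W|\le2n$;
\item[(II)] $R(T\cup V)$ supports a measure $Q$ as in the lemma, for some
$V\subset Z$ with $|V|\le b$.
\end{enumerate}
This suffices. Start from $T=\emptyset$ and enlarge $T$ using (I) for as long as
(II) fails. After $\lfloor24D\rfloor+1$ enlargements, which \eqref{eq:budget}
permits, we would have $|T|\le k$ and $\Phi(T)>D$. So (II) must occur.

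Fix $T$, and let $P$ attain $\Phi(T)$. Since $\Phi(T)\ge0$,
\begin{equation}\label{eq:load}
\load(P)\le D/\beta=\eps/2 .
\end{equation}
The function $H_{T\cup W}(P')-\beta\err_\mu(P')$ is continuous, concave in $P'$
and linear in $\mu$. By the minimax theorem, for each tuple $W\in Z^{2n}$ (which
we also view as a set) we can fix $\mu_W\in\Delta(Z)$ such that
\begin{equation}\label{eq:dual}
\Phi(T\cup W)\ge H_{T\cup W}(P')-\beta\err_{\mu_W}(P')
\qquad\text{for all }P'\in\mathcal P .
\end{equation}

\textbf{The Fixed Point.} For $\mu\in\Delta(Z)$ and $t\in[r,2r]$, let
$g_{\mu,t}(f)$ be the first $g$ in the $T$-cell of $f$ with
$\dist_\mu(f,g)\le t$. A \emph{selection} is a function $s:\Fcal\to[0,1]$ with
$\E_{f\sim P}[s(f)]\ge3/4$. Selections form a compact convex set. With $f\sim P$
and $t$ independent and uniform on $[r,2r]$, define
\[
\psi(\mu,\nu,s)=\E\Big[s(f)\,\dist_\nu\big(f,g_{\mu,t}(f)\big)\Big],
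\qquad \Psi(\mu,\nu)=\min_{s}\psi(\mu,\nu,s).
\]
Suppose $\mu_m\to\mu$, and $t$ is not one of the finitely many numbers
$\dist_\mu(f,g)$. Then $g_{\mu_m,t}(f)=g_{\mu,t}(f)$ for all large $m$. By
dominated convergence, $\psi$ is jointly continuous. It is also linear in $\nu$
and in $s$ separately. So $\Psi$ is continuous, and concave in $\nu$.
Consequently, the correspondence
\[
(\mu,\nu)\ \longmapsto\ \big\{\E_{W\sim\mu^n\times\nu^n}[\mu_W]\big\}
\times\argmax_{\nu'\in\Delta(Z)}\Psi(\mu,\nu')
\]
on $\Delta(Z)^2$ has a closed graph and nonempty convex values. By Kakutani's
theorem it has a fixed point $(\mu,\nu)$, which we use from now on.

Let $M$ be the set of $f\in\Fcal$ whose $T$-cell contains some $f'$ with
\begin{equation}\label{eq:movable}
\dist_\mu(f,f')\le2r\qquad\text{and}\qquad
\max\{\dist_\mu(f,f'),\dist_\nu(f,f')\}>r .
\end{equation}
Replacing $f$ by $f'$ costs little error, and a random $W$ is likely to detect
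the change.

\textbf{If $P(M)\ge1/4$, then (I) holds.} Fix one $f'$ as in \eqref{eq:movable}
for each $f\in M$. Draw $f\sim P$. If $f\in M$, let $\tilde f$ be $f$ or $f'$
according to a fair coin, and otherwise let $\tilde f=f$. The law $P'$ of
$\tilde f$ lies in $\mathcal P$, and
\begin{equation}\label{eq:cost}
\err_\mu(P')\le\err_\mu(P)+rP(M)\le\load(P)+rP(M).
\end{equation}
The hypotheses $f$ and $\tilde f$ have the same index and agree on $T$. For each
fixed $W$, the chain rule and the fact that conditioning reduces entropy give
\begin{align*}
H_{T\cup W}(P')&=H_T(P)+H\big(\tilde f|_W\mid a(f),f|_T\big)\\
&\ge H_T(P)+H\big(\tilde f|_W\mid f\big)
=H_T(P)+\ln2\cdot P\{f\in M:f|_W\ne f'|_W\}.
\end{align*}
Now let $W\sim\mu^n\times\nu^n$. By \eqref{eq:movable}, each $f\in M$ satisfies
$f|_W\ne f'|_W$ with probability at least $1-(1-r)^n\ge1-1/e$. The distribution
$P'$ does not depend on $W$, and $\E[\mu_W]=\mu$. Therefore
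$\E[\err_{\mu_W}(P')]=\err_\mu(P')$. Averaging \eqref{eq:dual} and using
\eqref{eq:cost}, we obtain
\[
\E[\Phi(T\cup W)]\ge H_T(P)-\beta\load(P)+P(M)\big((1-1/e)\ln2-\beta r\big)
\ge\Phi(T)+\frac{P(M)}6 ,
\]
because $(1-1/e)\ln 2>0.43$ and $\beta r=1/4$. Some $W$ thus satisfies (I).

\textbf{If $P(M)<1/4$, then (II) holds.} For $f\notin M$, write
$g(f)=g_{\mu,2r}(f)$. By the definition of $M$,
\begin{equation}\label{eq:close}
\dist_\mu(f,g(f))\le r\qquad\text{and}\qquad\dist_\nu(f,g(f))\le r .
\end{equation}
The first inequality shows that $g_{\mu,t}(f)=g(f)$ for every $t\in[r,2r]$. The
indicator of $\Fcal\setminus M$ is a selection, so the second gives
$\Psi(\mu,\nu)\le r$. Since $\nu$ maximizes $\Psi(\mu,\cdot)$, the minimax theorem
provides a single selection $s$ with $\psi(\mu,\nu',s)\le r$ for all
$\nu'\in\Delta(Z)$. Taking $\nu'$ to be a point mass,
\begin{equation}\label{eq:uniform}
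\sum_{f\notin M}P(f)\,s(f)\,\ind\{g(f)(x)\ne f(x)\}\le r
\qquad\text{for every }x\in Z .
\end{equation}

Next, we make most of the hypotheses $g(f)$ into representatives. Draw
$V\sim\mu^b$, fix $f\notin M$, and let $g'=g(f)^{T\cup V}$. By Proposition
\ref{prop:net}, with probability at least $1-r$ we have
$\dist_\mu(g(f),g')\le r$. In that event, \eqref{eq:close} shows that $g'$ is a
member of the $T$-cell of $f$ with $\dist_\mu(f,g')\le2r$. So $g'$ does not
precede $g(f)$. As $g'$ is first in a cell that contains $g(f)$, we conclude that
$g(f)=g'\in R(T\cup V)$. Averaging over $f$, we can fix $V$ so that the set
\[
G=\{f\notin M:\ g(f)\in R(T\cup V)\}
\]
satisfies $P(\Fcal\setminus G)\le 1/4+r\le3/8$.

Let $Q$ be the image, under $f\mapsto g(f)$, of the measure on $G$ with weights
$P(f)s(f)$. It is supported on $R(T\cup V)$, its marginal is at most $w$, and its
mass is at least $3/4-3/8\ge1/4$. If $g(f)$ errs at $x$, then either $f$ errs at
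$x$ or $g(f)(x)\ne f(x)$. By \eqref{eq:load} and \eqref{eq:uniform},
$\load(Q)\le\eps/2+r\le\eps$. This proves (II).
\end{proof}

The selection $s$ is responsible for the linear dependence on $1/\eps$. It lets
us discard a constant fraction of the mass, so that each batch $W$ raises the
potential by a constant. The second step recovers the discarded mass.

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Let $\eps_j=\frac\eps8(\frac76)^j$, and let $J$ be the first index with
$\eps_J\ge1$. Put $w^{(0)}=w$, and write $m_j$ for the total mass of $w^{(j)}$.
For $j=0,\dots,J-1$, apply Lemma \ref{lem:quarter} to $w^{(j)}/m_j$ and $\eps_j$
to get $T_j$ and $Q_j$. (If $m_j=0$, take $T_j=\emptyset$ and $Q_j=0$.) Obtain
$w^{(j+1)}\ge0$ by subtracting the marginal of $m_jQ_j$ from $w^{(j)}$. Then
$m_j\le(3/4)^j$ for all $j\le J$.

Let $T=\bigcup_{j<J}T_j$. Form $Q$ by taking $\sum_{j<J}m_jQ_j$ and adding, for
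each $a$, the remaining mass $w_a^{(J)}$ at the first element of $\Fcal_a$. By
\eqref{eq:reps}, $Q$ is supported on $R(T)$. Its marginal is $w$, and
\[
\load(Q)\le\sum_{j\le J}m_j\eps_j\le\frac\eps8\sum_{j\ge0}\Big(\frac78\Big)^j=\eps,
\qquad
|T|\le\sum_{j<J}\frac{Cd^2}{\eps_j}\ln^2\frac{2d}{\eps_j}
\le\frac{56Cd^2}{\eps}\ln^2\frac{16d}{\eps}.
\]
Take $q_a$ to be $Q$ conditioned on $\Fcal_a$.
\end{proof}

Writing down $q_1,\dots,q_N$ could take a number of bits proportional to $N$. In
the third step, the reconstruction instead computes substitutes for them by
maximizing entropy under a few constraints.

\begin{proof}[Proof of Theorem \ref{thm:product}]
We achieve accuracy $3\eps$, which is enough after rescaling. For a finite
$T\subset\Xcal$ and $q\in\prod_a\Delta(R_a(T))$, define
\[
v_q(x)=\Big(\Pr_{g\sim q_a}[g(x)=1]\Big)_{a\in[N]},\qquad
\Ent(q)=\sum_a w_aH(q_a).
\]

\textbf{Reconstruction.} A message specifies $T$, a finite set $U$ of examples,
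and a number $\tau(x,y)$ for each $(x,y)\in U$. Let $\Qcal(U)$ be the compact
convex set of all $q$ with $\varphi(v_q(x),y)\le\tau(x,y)$ on $U$. If $\Qcal(U)$
is nonempty, the strictly concave function $\Ent$ has a unique maximizer $q^U$ on
it, and we output $v_{q^U}$. On all other messages we output $0$.

\textbf{Compression.} Given $S$ and $f^\star=(f_1^\star,\dots,f_N^\star)$, apply
Theorem \ref{thm:sim} to the instances of $S$ to get $T$ and $q^\star$. Its
conclusion says that $\|v_{q^\star}(x)-f^\star(x)\|_w\le\eps$ on $S$. Let
$\tau(x,y)$ be the least multiple of $\eps$ that is at least
$\varphi(f^\star(x),y)+\eps$. Then $q^\star\in\Qcal(U)$ for every $U\subset S$.
Start from $U=\emptyset$. As long as some $(x,y)\in S$ satisfies
\[
\varphi(v_{q^U}(x),y)>\tau(x,y)+\eps ,
\]
add one such example to $U$. On termination, the reconstruction has loss at most
$\varphi(f^\star(x),y)+3\eps$ on every $(x,y)\in S$.

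\textbf{Size.} Suppose adding $(x,y)$ changes $U$ into $U'$. The maximizer
$q^{U'}$ obeys the new constraint, so the Lipschitz condition gives
\[
\eps<\|v_{q^U}(x)-v_{q^{U'}}(x)\|_w\le\sum_aw_a\TV\big(q^U_a,q^{U'}_a\big).
\]
Since $q^{U'}\in\Qcal(U)$, Lemma \ref{lem:entropy} yields
$\Ent(q^U)-\Ent(q^{U'})>2\eps^2$. By \eqref{eq:reps},
$0\le\Ent\le d\ln(|T|+1)$. Hence
\[
|U|\le\frac{d\ln(|T|+1)}{2\eps^2}=O\Big(\frac d{\eps^2}\ln\frac{2d}\eps\Big).
\]
We retain $U$ and one example for each instance in $T$. List the retained examples
according to a fixed order on $\Xcal\times\Ycal$. Two bits per example record its
roles, and $O(\ln(2/\eps))$ further bits per member of $U$ record $\tau$. The
total size is $O(|T|+|U|\ln(2/\eps))=O(k(d,\eps))$.
\end{proof}

A vector of separately reconstructed features need not come from any distribution
over rankings. To prove Theorem \ref{thm:rank}, we charge for this inconsistency
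in the loss.

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $\Pi\subset[0,1]^N$ be the convex hull of $e(\Scal_K)$, and define
\[
\Gamma(v,y)=\sum_aw_a\lambda_a(y)v_a+\min_{u\in\Pi}\|v-u\|_w .
\]
This function is convex and $2$-Lipschitz in $v$, with values in $[-1,2]$. Apply
Theorem \ref{thm:product} to $\Fcal_a=e_a\circ\Hcal$ and $\varphi=(1+\Gamma)/3$
at accuracy $\eps/3$. Given $S$ and $h$, take $f^\star=e\circ h$. The
reconstructed function $v$ satisfies
\[
\Gamma(v(x),y)\le\Gamma(e(h(x)),y)+\eps=\ell(h(x),y)-c(y)+\eps
\qquad\text{for all }(x,y)\in S.
\]
On an instance $x$, choose by a fixed rule a point $u\in\Pi$ nearest to $v(x)$
and a distribution on $\Scal_K$ whose mean encoding is $u$. Output this
distribution. Because $|\lambda_a(y)|\le1$, for $(x,y)\in S$ its loss is
\[
c(y)+\sum_aw_a\lambda_a(y)u_a\le c(y)+\Gamma(v(x),y)\le\ell(h(x),y)+\eps .
\qedhere
\]
\end{proof}

As an application, linear rankers on $\mathbb R^d$ have $Kd$ parameters, but
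compress to size $O(k(d,\eps))$ for every $K$. Appendix \ref{app:score} proves
this, together with a version for multioutput regression.

\section{Lower Bounds for Multilabel Ranking}

In this section $K=2n$, relevance is binary, and $\ell$ is the precision loss@$n$
divided by $K$. Theorem \ref{thm:rank} covers this loss through the threshold
encoding.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ and $\eps\le1/20$, there are an even $K$ and a class $\Hcal$,
with $\VC(\Hcal_i^j)\le d$ for all $i,j$, such that every $\eps$-compression
scheme for $\Hcal$ w.r.t.\ $\ell$ has size greater than $d/(800\eps^2)$.
\end{theorem}

\begin{theorem}\label{thm:exact}
For every $d\ge1$ and even $K$, there is a class $\Hcal$, with
$\VC(\Hcal_i^j)\le d$ for all $i,j$, such that every compression scheme for
$\Hcal$ w.r.t.\ $\ell$ with slack less than $1/(2K)$ has size $\Omega(Kd)$.
\end{theorem}

Both proofs arrange the labels in pairs $(a,+),(a,-)$ for $a\in[n]$. We identify
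$Y\in\{\pm1\}^n$ with the relevance vector whose relevant labels are the
$(a,Y_a)$. For a random ranking, let $u_{a,\pm}$ be the probability that
$(a,\pm)$ is in the top $n$, and put $\delta_a=u_{a,+}-u_{a,-}\in[-1,1]$. The
numbers $u_{a,\pm}$ sum to $n$, so the loss on $Y$ is
\begin{equation}\label{eq:pairloss}
\frac1{2n}\Big(n-\sum_au_{a,Y_a}\Big)=\frac14-\frac1{4n}\sum_aY_a\delta_a .
\end{equation}
For $\theta:\Xcal\to\{\pm1\}^n$, let $h_\theta(x)$ give rank $a$ to
$(a,\theta_a(x))$ and rank $n+a$ to its partner. The idea behind Theorem
\ref{thm:lower} is that, for large $n$, the choice of the subsample and of the
bits carries almost no information about a typical pair.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Xcal=[d]$, and let $\Hcal$ consist of all $h_\theta$. The VC bound holds
because $|\Xcal|=d$. Put $\gamma=10\eps\le1/2$ and
$k=\lfloor d/(8\gamma^2)\rfloor$, and suppose $\rho$ is a scheme of size $k$.
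Draw the signs $\theta_a(x)$ uniformly and independently. The sample consists of
the examples $(x,Y^{x,t})$ for $x\in[d]$ and $t\in[k+1]$. Given $\theta$, all the
signs $Y_a^{x,t}$ are independent, with means $\gamma\theta_a(x)$.

Fix a set $I$ of at most $k$ indices $(x,t)$ and a string $\sigma$ of at most $k$
bits, and let $S_I$ be the examples indexed by $I$. Choose an $x$ that occurs
$m\le k/d\le1/(8\gamma^2)$ times in $I$, and a $t$ with $(x,t)\notin I$. Write
$Y=Y^{x,t}$, and let $\delta$ correspond to $\rho(S_I,\sigma)(x)$.

Let $\xi_a$ be the conditional mean of $\theta_a(x)$ given the indexed examples
in $I$. The $\xi_a$ are i.i.d. Moreover, $\E|\xi_a|$ is the total variation
distance between $m$ independent signs of mean $\gamma$ and $m$ independent signs
of mean $-\gamma$. For one sign, the relative entropy is
$\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. Pinsker's inequality therefore
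gives $\E|\xi_a|\le\sqrt{2m\gamma^2}\le1/2$.

Given the indexed examples in $I$, the vector $\delta$ is fixed, and the $Y_a$
are independent with means $\gamma\xi_a$. By Hoeffding's inequality, with
probability tending to $1$ as $n\to\infty$, uniformly in $\rho$,
\[
\frac1n\sum_aY_a\delta_a\le\frac\gamma n\sum_a|\xi_a|+0.01\gamma\le0.52\gamma
\qquad\text{and}\qquad
\frac1n\sum_aY_a\theta_a(x)\ge0.99\gamma .
\]
In this event, \eqref{eq:pairloss} shows that the loss of $\rho(S_I,\sigma)$ on
$(x,Y)$ exceeds that of $h_\theta$ by at least $0.47\gamma/4>\eps$.

The number of pairs $(I,\sigma)$ does not depend on $n$. So, for $n$ large enough
in terms of $d$ and $\eps$, a union bound gives one sample and one $h_\theta$ for
which every message fails. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\Xcal=[n]\times[d]$. Let $\Hcal$ consist of those $h_\theta$ for which
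$\theta_a((a',i))=+1$ whenever $a\ne a'$. The rank of $(a,\pm)$ varies with
$\theta$ on only $d$ instances, which gives the VC bound.

Consider the $2^{nd}$ samples $S_\theta=\{(x,\theta(x)):x\in\Xcal\}$. The ranker
$h_\theta$ has loss $0$ on $S_\theta$, and every nonzero loss of a ranking is at
least $1/K$. At each instance, the reconstruction must therefore put exactly the
relevant labels in the top $n$ with probability greater than $1/2$. Hence the
message determines $\theta$, and in particular the size $k$ is positive. At most
$2nd$ distinct examples occur in these samples, so
\[
2^{nd}\le2^{k+1}\sum_{j\le k}\binom{2nd}{j}.
\]
For $k\le nd$, the right side is at most $(8e\,nd/k)^k$. This forces
$k=\Omega(nd)$.
\end{proof}

\section{Discussion}

The VC dimensions that decide whether a ranking class is learnable also bound its
pointwise compression size, uniformly in the number of labels. The worst-case
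size lies between $\Omega(d/\eps^2)$ and $\tilde O(d^2/\eps+d/\eps^2)$, and these
bounds agree up to logarithms when $\eps\le1/d$. We do not know whether the term
$d^2/\eps$ is necessary. Removing it would prove the binary sample compression
conjecture up to logarithms, since binary classification is the case $K=2$. We
also leave open the right dependence on $K$ for nonlinear metrics such as Average
Precision and Reciprocal Rank.

\appendix

\section{Categorizing Popular Ranking Losses}\label{app:losses}

We use the definitions of \cite{RST}. The offsets $Z_y$ below depend only on $y$,
and are absorbed into $c(y)$.

The \textbf{sum loss@$p$} is $\sum_i\min(\pi_i,p+1)y^i-Z_y$. We have
$\min(\pi_i,p+1)=p+1-\sum_{j\le p}\ind\{\pi_i\le j\}$. After division by $BKp$,
the loss therefore lies in $\Lcal(e,w)$ for the threshold features with $j\le p$,
uniform weights, and $\lambda_{ij}(y)=-y^i/B$.

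The \textbf{precision loss@$p$} is $Z_y-\sum_i\ind\{\pi_i\le p\}y^i$. After
division by $BK$, it lies in $\Lcal(e,w)$ for the features $\ind\{\pi_i\le p\}$,
uniform weights, and $\lambda_i(y)=-y^i/B$.

The \textbf{discounted cumulative loss@$p$} is
$Z_y-\sum_i(2^{y^i}-1)\alpha_{\pi_i}$, where $\alpha_j=1/\log_2(1+j)$ for $j\le p$
and $\alpha_j=0$ otherwise. We have
$\alpha_{\pi_i}=\sum_{j\le p}(\alpha_j-\alpha_{j+1})\ind\{\pi_i\le j\}$. After
division by $(2^B-1)K$, the loss lies in $\Lcal(e,w)$ for the threshold features
with $j\le p$, weights $w_{ij}=(\alpha_j-\alpha_{j+1})/K$, and
$\lambda_{ij}(y)=-(2^{y^i}-1)/(2^B-1)$.

The \textbf{pairwise rank loss} is $\sum_{i\ne j}\ind\{\pi_i<\pi_j\}\ind\{y^i<y^j\}$.
After division by $K(K-1)$, it lies in $\Lcal(e,w)$ for the comparison encoding
and uniform weights. The same is true of the sum loss@$K$ divided by $BK(K-1)$,
because $\pi_j=1+\sum_{i\ne j}\ind\{\pi_i<\pi_j\}$.

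These normalizations are per label. If $p\ll K$ and one wants accuracy $\eps$ for
the precision loss divided by $Bp$, then Theorem \ref{thm:rank} must be applied
at accuracy $\eps p/K$.

\section{Compression of Score-based Rankers}\label{app:score}

\begin{corollary}
Let $\Hcal=\{x\mapsto\mathrm{argsort}(Wx):W\in\mathbb R^{K\times d}\}$, with ties
broken in favor of the smaller label. Then $\Hcal$ has $\eps$-compression schemes
of size $O(k(d,\eps))$ w.r.t.\ the normalized pairwise rank loss and the
normalized sum loss@$K$.
\end{corollary}

\begin{proof}
Label $i$ precedes label $j$ exactly when $\langle W_i-W_j,x\rangle\ge0$ if
$i<j$, and exactly when $\langle W_i-W_j,x\rangle>0$ if $i>j$. So each comparison
class consists of homogeneous halfspaces and has VC dimension $d$. Apply Theorem
\ref{thm:rank} with the comparison encoding.
\end{proof}

The score functions themselves can be compressed as well.

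\begin{corollary}
Let $\mathcal G\subset([0,1]^K)^{\Xcal}$, and suppose each coordinate class has
pseudo-dimension at most $d$. Let $\ell:[0,1]^K\times\Ycal\to[0,1]$ be convex and
$1$-Lipschitz w.r.t.\ $\frac1K\|\cdot\|_1$ in its first argument. Then
$\mathcal G$ has an $\eps$-compression scheme of size $O(k(d,\eps))$ w.r.t.\
$\ell$.
\end{corollary}

\begin{proof}
Let $J=\lceil2/\eps\rceil$. For $(i,j)\in[K]\times[J]$, the class
$\{x\mapsto\ind\{g_i(x)\ge j/J\}:g\in\mathcal G\}$ has VC dimension at most $d$.
Give these classes uniform weights, and put $(Av)_i=\frac1J\sum_jv_{ij}$. Then
$\varphi(v,y)=\ell(Av,y)$ satisfies the hypotheses of Theorem \ref{thm:product}.
The map $A$ sends the threshold bits of $g(x)$ to a point within $\eps/2$ of
$g(x)$ in every coordinate. Apply the theorem at accuracy $\eps/2$, and compose
the reconstruction with $A$.
\end{proof}

\section{Technical Lemmas}

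We use three standard results. The \emph{minimax theorem} \cite{Sion} states that
$\max_u\min_vF(u,v)=\min_v\max_uF(u,v)$ whenever $u$ and $v$ range over nonempty
compact convex subsets of Euclidean spaces, and $F$ is continuous, concave in $u$
and convex in $v$. \emph{Kakutani's theorem} \cite{Kak} states that a
correspondence from such a set to itself has a fixed point if its graph is closed
and its values are nonempty and convex. The third is the $\eps$-net theorem.

\begin{proposition}[\cite{BEHW}]\label{prop:net}
There is an absolute constant $C_0$ such that the following holds. Let $\Fcal$ be
a binary class of VC dimension at most $d$, let $g\in\Fcal$, let $\mu$ be a
finitely supported distribution, and let $r\in(0,1/2]$. Suppose $V$ consists of
at least $C_0\frac dr\ln\frac1r$ independent draws from $\mu$. Then, with
probability at least $1-r$, every $g'\in\Fcal$ that agrees with $g$ on $V$
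satisfies $\mu\{x:g'(x)\ne g(x)\}\le r$.
\end{proposition}

\begin{lemma}\label{lem:entropy}
Let $\Qcal$ be a convex subset of a product of $N$ finite probability simplices,
and let $q$ maximize $\Ent(q)=\sum_aw_aH(q_a)$ over $\Qcal$. Then every
$q'\in\Qcal$ satisfies
\[
\Ent(q)-\Ent(q')\ge2\Big(\sum_aw_a\TV(q_a,q'_a)\Big)^2 .
\]
\end{lemma}

\begin{proof}
For $t\in(0,1)$, let $\bar q=(1-t)q+tq'\in\Qcal$. By Pinsker's inequality,
\begin{align*}
H(\bar q_a)-(1-t)H(q_a)-tH(q'_a)
&=(1-t)\KL(q_a\|\bar q_a)+t\KL(q'_a\|\bar q_a)\\
&\ge2t(1-t)\TV(q_a,q'_a)^2 .
\end{align*}
Average over $a$ with weights $w_a$, use $\Ent(\bar q)\le\Ent(q)$, and divide by
$t$. This gives
\[
\Ent(q)-\Ent(q')\ge2(1-t)\sum_aw_a\TV(q_a,q'_a)^2 .
\]
Let $t\to0$ and apply Jensen's inequality.
\end{proof}

\end{document}
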